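\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Six-Profile Proof of the Credibility Trilemma\\ in Polymatroidal Service Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lov\'en et al.\ showed that, for single-parameter agents whose independent regular priors are competitive on a non-modular polymatroid, no static sealed-bid mechanism is revenue-optimal, dominant-strategy incentive-compatible (DSIC) and credible. Their proof computes the response of a payment integral to a perturbed bid. We give a shorter proof of the same theorem that computes no payment. On six bid profiles, DSIC and credibility force a single price for each of two quantities. They then force the difference of the two prices to equal a positive multiple of a bid on which neither price depends. The only imported results are Myerson's optimal-auction theorem and Edmonds' greedy theorem, both of which the original proof also uses.
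\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a polymatroidal service market, an operator divides shared capacity among agents who submit sealed bids. An agent sees only its own outcome, so the operator can charge it any amount that some bids of the others would explain. A mechanism is \emph{credible} if no such undetectable departure from the rules raises revenue. Akbarpour and Li~\cite{AL} introduced this notion and proved a trilemma for single-item auctions. Lov\'en et al.~\cite[Theorem~1]{Loven} extended it to polymatroids:

\begin{quote}
\emph{If single-parameter agents have independent regular priors that are competitive on a non-modular polymatroid, then every revenue-optimal DSIC static sealed-bid mechanism fails to be credible.}
\end{quote}

Their proof identifies the optimal allocation as a greedy one and writes an agent's payment as the Archer--Tardos integral~\cite{AT} over all its lower bids. It then raises a rival's bid within an explicit window and evaluates the change in the integral through inverse virtual values. Tie points, reserves and bids below the support are checked separately.

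We keep the identification of the allocation and replace the rest. For a given quantity, DSIC prevents an agent's price from varying with its own bid, and credibility prevents it from varying with the other bids. The agent therefore faces fixed prices for contested capacity, although optimality requires its purchase to depend on a rival's bid. Two steps make this precise.

\begin{enumerate}
\item \emph{(Six profiles.)} Three bids of one agent and two bids of a rival give an exact identity between two payments and the middle bid (Lemma~\ref{lem:six}). It uses no payment formula and no property of the polymatroid.
\item \emph{(Independent sampling.)} When these bids are drawn independently from the priors, optimality and competitiveness make the identity hold with positive probability. Independence makes it hold with probability zero. Sampling also disposes of the null set on which an optimal mechanism need not be greedy.
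\end{enumerate}

Section~\ref{sec:background} states the classical results we use. Section~\ref{sec:credible} gives the model and the proof. Section~\ref{sec:discussion} discusses earlier work and limitations, and Section~\ref{sec:conclusion} concludes.

\section{Background}
\label{sec:background}

\subsection{Polymatroidal Markets}

Let $E$ be a finite set of agents, and let $f:2^E\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. The feasible allocations form the polymatroid
\[
\mathcal X=\Bigl\{x\in\mathbb R_{\ge0}^E:\ \textstyle\sum_{k\in A}x_k\le f(A)\text{ for all }A\subseteq E\Bigr\}.
\]
For distinct $i,j\in E$ and $S\subseteq E\setminus\{i,j\}$, the \emph{conditional non-modularity gap} is
\[
\gamma_{ij|S}=\bigl[f(S\cup\{i\})-f(S)\bigr]-\bigl[f(S\cup\{i,j\})-f(S\cup\{j\})\bigr]\ \ge\ 0 .
\]
The polymatroid is \emph{non-modular} if some gap is positive.

Agent $k$ has a private value $v_k$ per unit and utility $v_kx_k-p_k$, where $p_k$ is its payment. The values are independent, with joint law $F=\prod_kF_k$. Each $F_k$ is \emph{regular}: it has a positive density on its support, an interval $V_k\subseteq[0,\infty)$, and its virtual value $\varphi_k(v)=v-(1-F_k(v))/F_k'(v)$ is non-decreasing. Myerson~\cite{Myerson} takes the supports to be bounded. We also admit unbounded supports with finite mean, for which his theorem holds unchanged. Write $V=\prod_kV_k$ and $V_{-i}=\prod_{k\ne i}V_k$.

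\subsection{Revenue-Optimal Mechanisms}

A \emph{static sealed-bid mechanism} is a measurable map $(x,p):V\to\mathcal X\times\mathbb R^E$ from bids to allocations and payments, under which each agent observes only its own bid, quantity and payment. It is \emph{DSIC} if
\[
v\,x_i(v,\mathbf c)-p_i(v,\mathbf c)\ \ge\ v\,x_i(v',\mathbf c)-p_i(v',\mathbf c)
\qquad\text{for all } i\in E,\ v,v'\in V_i,\ \mathbf c\in V_{-i},
\]
and \emph{individually rational} if the left side is always non-negative. A DSIC, individually rational mechanism is \emph{revenue-optimal} if it maximises $\mathbb E\sum_kp_k$ among all such mechanisms.

We use two classical theorems.
\begin{itemize}
\item \emph{Myerson}~\cite{Myerson}; see~\cite[Lectures~3 and~5]{Roughgarden} for general single-parameter environments. Every DSIC, individually rational mechanism satisfies $\mathbb E\sum_kp_k\le\mathbb E\sum_k\varphi_k(v_k)x_k$. Every allocation rule that is non-decreasing in each agent's own bid has DSIC, individually rational payments that attain equality.
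\item \emph{Edmonds}~\cite{Edmonds}. Given $w\in\mathbb R^E$, list the agents of positive weight in decreasing order of weight, breaking ties in a fixed way. Give each listed agent $k$ the quantity $f(A\cup\{k\})-f(A)$, where $A$ is the set of its predecessors, and give the other agents nothing. This \emph{greedy} vector maximises $w\cdot x$ over $\mathcal X$.
\end{itemize}
They enter the proof only through the following standard consequence.

\begin{proposition}[Optimal allocation]
\label{prop:optimal}
In a revenue-optimal DSIC mechanism, the following holds for $F$-almost every profile $\mathbf b$. If $\varphi_i(b_i)$ is positive and differs from every other $\varphi_k(b_k)$, then
\begin{equation}
\label{eq:greedy}
x_i(\mathbf b)=f(A\cup\{i\})-f(A),\qquad A=\{k:\varphi_k(b_k)>\varphi_i(b_i)\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $g$ be the greedy vector for the weights $w_k=\varphi_k(b_k)$. By regularity and submodularity, $g_k$ is non-decreasing in $b_k$. The two theorems therefore give $w\cdot x(\mathbf b)=w\cdot g$ almost everywhere. If $w_i$ is positive and untied, then $g$ is also greedy for $w\pm\varepsilon e_i$ when $\varepsilon>0$ is small. Hence $0\le(w\pm\varepsilon e_i)\cdot(g-x(\mathbf b))=\pm\varepsilon(g_i-x_i(\mathbf b))$, so $x_i(\mathbf b)=g_i$.
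\end{proof}

\section{Credibility in Polymatroidal Service Markets}
\label{sec:credible}

\subsection{Operator Model}

We use the realisation-wise notion of credibility from~\cite[Definitions~2 and~3]{Loven}.

\begin{definition}[Credible mechanism]
\label{def:credible}
An outcome $(x',p')\in\mathcal X\times\mathbb R^E$ is \emph{undetectable} at $\mathbf b\in V$ if, for each agent $k$, some $\mathbf c\in V_{-k}$ satisfies $(x'_k,p'_k)=(x_k(b_k,\mathbf c),p_k(b_k,\mathbf c))$. The mechanism is \emph{credible} if $\sum_kp'_k\le\sum_kp_k(\mathbf b)$ for every $\mathbf b\in V$ and every outcome undetectable at $\mathbf b$.
\end{definition}

\subsection{Credibility Trilemma}

\begin{definition}[Competitive priors]
\label{def:competitive}
The pair $(f,F)$ is \emph{competitive} if, with positive probability, the profile $\mathbf b$ admits distinct agents $i,j$ and a set $S\subseteq E\setminus\{i,j\}$ such that:
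\begin{enumerate}
\item[(A)] $\gamma_{ij|S}>0$;
\item[(B)] $\varphi_j(b_j)=\varphi_i(z)>0$ for some \emph{crossing} $z\in V_i$, and for some $\eta>0$ the functions $\varphi_i$ and $\varphi_j$ are continuous and strictly increasing on $[z,z+\eta]\subseteq V_i$ and $[b_j,b_j+\eta]\subseteq V_j$, respectively;
\item[(C)] $\varphi_s(b_s)\ge\varphi_i(b_i)>\varphi_j(b_j)\ge\varphi_k(b_k)$ for all $s\in S$ and all $k\notin S\cup\{i,j\}$.
\end{enumerate}
\end{definition}

\begin{theorem}[Credibility trilemma; Lov\'en et al.~\cite{Loven}]
\label{thm:trilemma}
Let $f$ be a non-modular polymatroid on a set of at least two single-parameter quasi-linear agents. Let their priors be independent and regular, with $(f,F)$ competitive. Then no static sealed-bid mechanism is at once \textup{(i)}~revenue-optimal, \textup{(ii)}~DSIC and \textup{(iii)}~credible.
\end{theorem}

\begin{remark}[Scope]
Theorem~\ref{thm:trilemma} covers the whole of~\cite[Theorem~1]{Loven}.

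\emph{Priors.} Definition~\ref{def:competitive} is implied by the competitiveness hypothesis of~\cite[Definitions~4 and~5]{Loven}. Clause~(A) is the same. Their clause~(B) supplies the crossing and its positive virtual value. Their non-empty contested window supplies the order in~(C) and room to raise $b_j$; the agents they call inactive have negative virtual values and so also satisfy~(C). Their definition of the window requires continuity and strict monotonicity on the bids involved, which include the raised bids of $j$ and their crossings. Ironing has no effect on regular priors.

\emph{Mechanisms.} Their mechanisms are monotone rules with Archer--Tardos payments, and so are DSIC and individually rational on $V$. The class contains the greedy rule that refuses bids below the supports, which attains Myerson's bound. Its optimal members are thus revenue-optimal in our sense.

\emph{Deviations.} We invoke credibility only against an operator who keeps the allocation, overcharges one agent, and explains the charge by another in-support bid of one existing rival. Such a deviation is population-preserving in their terminology and leaves procurement costs unchanged.
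\end{remark}

\begin{lemma}[Six profiles]
\label{lem:six}
Let $(x,p)$ be DSIC and credible. Suppose that, for bids $\ell,m,h\in V_i$ and profiles $\mathbf c,\mathbf c'\in V_{-i}$, agent $i$ receives the quantities
\begin{equation}
\label{eq:table}
\begin{array}{l|ccc}
 & \ell & m & h\\ \hline
\mathbf c & q & Q & Q\\
\mathbf c' & q & q & Q
\end{array}
\end{equation}
Then $p_i(h,\mathbf c)-p_i(\ell,\mathbf c)=(Q-q)\,m$.
\end{lemma}

\begin{proof}
Two cells of one \emph{row} with the same quantity carry the same payment. Otherwise the type that pays more would gain by submitting the other bid.

Two cells of one \emph{column} with the same quantity also carry the same payment. Otherwise, at the cheaper profile, the operator could charge $i$ the higher amount and change nothing else. The other row explains this outcome to $i$, and the true profile explains it to everyone else.

These two rules link the three cells marked $q$, which therefore share a payment $P_q$. Likewise the three cells marked $Q$ share a payment $P_Q$. Type $m$ can obtain either $(q,P_q)$ or $(Q,P_Q)$ in both rows. Truthful bidding gives it the second against $\mathbf c$ and the first against $\mathbf c'$. By DSIC it is indifferent between them: $mQ-P_Q=mq-P_q$.
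\end{proof}

\paragraph*{Worked example.} Take the two-agent region of~\cite{Loven}, with $f(\{1\})=f(\{2\})=2$ and $f(\{1,2\})=3$, and let the values be uniform on $[0,1]$. When both bids exceed $1/2$, the greedy rule gives two units to the higher bidder and one to the lower. Let agent~2 bid $0.6$ or $0.8$, and let $\ell=0.55$ and $h=0.9$. Every $m\in(0.6,0.8)$ produces table~\eqref{eq:table} for agent~1, with $q=1$ and $Q=2$. Under DSIC and credibility, the single number $p_1(0.9,0.6)-p_1(0.55,0.6)$ would equal every such $m$.

\begin{proof}[Proof of Theorem~\ref{thm:trilemma}]
Suppose that $(x,p)$ satisfies (i)--(iii).

\medskip\noindent\textbf{Step 1 (A contested interval).}
The boundary of $V$ has probability zero, so some $\mathbf b$ in the interior of $V$ satisfies (A)--(C). Fix it, together with $i,j,S,z,\eta$, and put
\[
t=\varphi_j(b_j)=\varphi_i(z),\qquad
t'=\min\{\varphi_i(z+\eta),\ \varphi_j(b_j+\eta),\ \varphi_i(b_i)\}.
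\]
Then $0<t<t'$. By~(B), each of $\varphi_i(v_i)$ and $\varphi_j(v_j)$ falls in any non-empty open subinterval of $(t,t')$ with positive probability. By~(C) and regularity,
\begin{equation}
\label{eq:others}
\varphi_s(v_s)\ge t'\quad(s\in S),\qquad \varphi_k(v_k)\le t\quad(k\notin S\cup\{i,j\})
\end{equation}
whenever all $v_s\ge b_s$ and all $v_k\le b_k$. This has positive probability because $\mathbf b$ is interior.

\medskip\noindent\textbf{Step 2 (Six random profiles).}
Draw, all independently, $\ell,m,h$ from $F_i$, then $y,y'$ from $F_j$, and $v_k$ from $F_k$ for each $k\ne i,j$. Let $\mathbf c,\mathbf c'\in V_{-i}$ consist of the bids $v_k$ together with the bid $y$, respectively $y'$, of agent $j$. Each of the six profiles in $\{\ell,m,h\}\times\{\mathbf c,\mathbf c'\}$ has law $F$. Almost surely, then, Proposition~\ref{prop:optimal} applies to all six.

Let $\mathcal E$ be the event that~\eqref{eq:others} holds and
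\[
t<\varphi_i(\ell)<\varphi_j(y)<\varphi_i(m)<\varphi_j(y')<\varphi_i(h)<t'.
\]
Cutting $(t,t')$ into five consecutive intervals and using Step~1 shows that $\Pr[\mathcal E]>0$. On $\mathcal E$, the virtual value of $i$ is positive and untied in all six profiles. The set of agents ahead of $i$ is $S\cup\{j\}$ at $(\ell,\mathbf c)$, $(\ell,\mathbf c')$ and $(m,\mathbf c')$, and it is $S$ at the other three. So, almost surely on $\mathcal E$, formula~\eqref{eq:greedy} gives table~\eqref{eq:table} with
\[
Q=f(S\cup\{i\})-f(S),\qquad q=f(S\cup\{i,j\})-f(S\cup\{j\}).
\]

\medskip\noindent\textbf{Step 3 (Contradiction).}
By Lemma~\ref{lem:six}, almost surely on $\mathcal E$,
\[
p_i(h,\mathbf c)-p_i(\ell,\mathbf c)=\gamma_{ij|S}\,m .
\]
But $m$ is atomless and independent of $(\ell,h,\mathbf c)$, and $\gamma_{ij|S}>0$. The equality therefore has probability zero, which contradicts $\Pr[\mathcal E]>0$.
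\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Related Work}

\paragraph*{The polymatroidal trilemma.} The theorem, the competitiveness hypothesis and the gap $\gamma_{ij|S}$ are due to Lov\'en et al.~\cite{Loven}, whose proof is the only earlier one that we know in this generality. Proposition~\ref{prop:optimal} corresponds to the first step of that proof. Their payment perturbation lemma and the rest of their argument are not used. In particular, the payment identity appears here only inside Myerson's theorem. Lov\'en and Tarkoma~\cite{LT} prove a related impossibility for an operator who is scored on its reports, which is a different model.

\paragraph*{The two pricing rules.} Neither rule in the proof of Lemma~\ref{lem:six} is new. The row rule is the taxation principle~\cite{Hammond}. The column rule is the observation by which Akbarpour and Li~\cite[Theorem~1]{AL} show that the winner of a credible static auction pays an amount determined by its own bid. Banchio, Skrzypacz and Yang~\cite[Lemma~1]{BSY} apply it to a seller with a private cost. Komo, Kominers and Roughgarden~\cite[Lemma~3.2]{KKR} derive the same rule from strong shill-proofness, and they prove a trilemma for identically distributed discrete values~\cite[Theorem~5.2]{KKR}. All these results concern a single item, and our proof relies on none of them. What we add is the combination of the two rules on six sampled profiles. It needs neither symmetric priors nor a losing outcome with zero payment, so it applies when an outranked agent still receives, and pays for, a positive quantity.

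\subsection{Limitations}

The argument shows that a profitable deviation exists but does not evaluate its gain. The exact increment computed in~\cite{Loven} is not part of the trilemma, but it is used there to bound the Cost of Non-Credibility, and we do not reprove that bound. Nor do we treat the pairwise compatibility of the three properties, the mechanisms that restore credibility, or priors that are not competitive.

\section{Conclusion}
\label{sec:conclusion}

For single-parameter agents with independent, regular, competitive priors, the polymatroidal trilemma follows from a two-by-three table of allocations. Optimality and competitiveness produce the table. DSIC equates prices along its rows, credibility equates them along its columns, and no pair of fixed prices leaves a continuum of middle types indifferent.

\end{document}
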